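\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,parskip,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fair Risk Minimization under \\ Arbitrary Path-Specific Effect Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best predictor with no effect along a given set of causal paths is known in closed form when that effect is identified, that is, when there is no recanting witness. This paper removes the restriction. For any directed acyclic graph without hidden confounders, any set of paths, and discrete or continuous variables, we characterize the predictors that are fair in every structural model compatible with the observed distribution. We then find the best of them under mean squared error and cross-entropy. Under mean squared error, the cost of fairness splits exactly into the cost of making the effect identifiable and the cost of making it zero. A graphical criterion describes the regression functions for which the first cost always vanishes. Finally, we give an estimator whose worst-case unfairness is linear, and whose excess risk is quadratic, in the nuisance errors. Over H\"older classes with categorical mediators having at least three levels, its rates are minimax optimal for every path set that contains the direct path and has a recanting witness.
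\end{abstract}

%######################################
\section{Introduction}
\label{sec:intro}
%######################################

Causal notions of algorithmic fairness ask through which mechanisms a sensitive attribute affects a prediction \citep{kusner2017, chiappa2019}. In the approach of \citet{nabi2018}, the analyst declares a set $\rho$ of causal paths impermissible and requires the effect along them to vanish. Using the Lagrangian theory of \citet{nabi2024statistical}, \citet[Theorems 4 and 5]{nabi2024fair} solved the resulting risk minimization problem. Under mean squared error their solution is
\begin{align}
\psi_0^*(z)=\psi_0(z)-\Theta(\psi_0)\,\frac{D(z)}{\sigma^2(D)}\ ,
\label{eq:old}
\end{align}
where $\psi_0$ is the regression function, $\Theta$ is the path-specific effect, $D$ is its gradient, and $\sigma^2(D)=\E[D^2]$.

Formula \eqref{eq:old} requires that $\rho$ have no recanting witness \citep{avin2005, shpitser2016}, and this limits the judgments that an analyst can express. Suppose that sex affects field of study, which affects work experience, and that both enter a hiring score. One might object to the use of the field itself while accepting the experience it leads to. That choice already has a recanting witness. In a complete graph with $K$ mediators there are $2^{2^K}$ path sets, and only $2^{K+1}$ of them have no witness. For the others, structural models that generate the same data can disagree about $\Theta$ and $D$.

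Earlier work deals with witnesses by adding assumptions, changing the estimand, or bounding the effect. With one witness, identification is restored by independence of its counterfactual values \citep{robins2010}, or by monotonicity or no-interaction conditions \citep{tchetgen2014}. \citet{diaz2024} replaces one of the conflicting values by an independent draw. \citet{miles2017} and \citet{levis2026} derive sharp bounds for a witness followed by a mediator, the latter through optimal transport. In the fairness literature, \citet{wu2019} bound the unfairness of a given predictor by optimizing over discrete response functions. Predictors have also been trained against a finite list of causal models \citep{russell2017} or against bounds on unfairness \citep{chikahara2021, schroder2024}. We take from these papers the principle that fairness should hold in every model that cannot be ruled out. To our knowledge, neither the set of predictors meeting this requirement nor its best element has been determined for general path sets.

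We make three contributions. \textit{(i) Solutions for every path set:} We show that the effect on a predictor is identified if and only if the predictor is orthogonal to an explicit family of higher-order gradients. This yields the optimal fair predictor under both risks, for any number of witnesses and arbitrary state spaces. Without witnesses the family is empty and we recover \eqref{eq:old}. \textit{(ii) Structure of the adjustment:} We prove that the effect on a predictor is identified under every distribution exactly when the predictor is a sum of terms, none of which involves conflicting inputs. This is a converse, in any graph, to the use of no-interaction conditions. It is also an analogue for nested counterfactuals of the additivity criterion of \citet{koch2025} for counterfactual losses. \textit{(iii) Rate-optimal estimation:} \citet[Theorems 10 and 11]{nabi2024fair} prove consistency in the identified case. We give finite-sample bounds for all path sets, and a matching lower bound in the presence of a witness.

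Section~\ref{sec:setup} formulates the problem, Section~\ref{sec:closed} solves it, and Section~\ref{sec:intuition} interprets the solution. Section~\ref{sec:est} treats estimation and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendix.

%######################################
\section{Statistical learning under unidentified fairness constraints}
\label{sec:setup}
%######################################

We observe independent draws of $O=(Z,Y)\sim P_0$, where $Z=(S,V_1,\ldots,V_K)$, the sensitive attribute $S$ is binary, and $\E[Y^2]<\infty$. Each $V_j$ is a covariate or mediator with values in a standard Borel space, so it may be a vector. The $V_j$ are numbered in a topological order of a directed acyclic graph $\G$. Every component of $Z$ is taken to be a parent of $Y$, because a predictor may use all of them. We call a value $u$ of the parents of $V_j$ an \emph{argument}. We assume positivity in the following form.
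\begin{enumerate}
\item[(A1)] The law of $Z$ factorizes according to $\G$. The propensity score $\pi_0(s\mid\pa_\G(S))$ is positive, and each $V_j$ has a positive conditional density $p_{0,j}(v\mid u)$ with respect to a probability measure $\mu_j$ that is not a point mass.
\end{enumerate}
We write $\mu$ for the product of the $\mu_j$ and the uniform law on $\{0,1\}$, and also for its marginals. Unless marked otherwise, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2=L^2(P_{0,Z})$. Let $\psi_0(z)=\E[Y\mid Z=z]$.

As in \citet{nabi2024fair}, the causal model is a nonparametric structural equation model with independent errors. A \emph{compatible model} $\m$ consists of measurable equations $V_j=f_j(\pa_\G(V_j),\epsilon_j)$ and an equation for $S$, with independent errors, that generate the law $P_{0,Z}$. The data determine the law of $f_j(u,\epsilon_j)$ at each single argument $u$. They do not determine its joint law at several arguments.

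\subsection{Counterfactual inputs for an arbitrary path set}

Let $\rho$ be any set of directed paths from $S$ to $Y$. The usual recursive definition of the $\rho$-specific counterfactual \citep{shpitser2016} may evaluate the same variable several times, and we keep track of these evaluations as follows.

A \emph{copy} of $V_j$ is a pair $c=(j,A)$, where $A$ is a set of directed paths from $S$ to $V_j$. For each edge $V_i\to V_j$, the copy $c$ has one parent copy $(i,A')$, where $A'$ consists of the paths whose extension by that edge lies in $A$. The argument $U_c$ is made up of the values of the parent copies and, if $S$ is a parent of $V_j$, the value $\I\{(S\to V_j)\in A\}$ for $S$. The value of the copy is
\[
V_c=f_j(U_c,\epsilon_j)\ .
\]
The \emph{input copy} $j^*$ of $V_j$ is the one whose path set consists of the paths that lie in $\rho$ once extended by $V_j\to Y$. With $s_y=\I\{(S\to Y)\in\rho\}$, the predictor receives
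\[
Z^\rho=(s_y,V_{1^*},\ldots,V_{K^*})\ .
\]
From now on we consider only the input copies and their ancestors. Let $\C_j$ be the set of these copies of $V_j$, and let $r_j=|\C_j|$.

Two indices $a$ and $b$, possibly equal, \emph{conflict} if $a^*$ and $b^*$ descend from two different copies of one variable. Here a copy is counted as descending from itself. Equivalently, there are two paths with the same first edge, ending in $V_a\to Y$ and $V_b\to Y$ respectively, exactly one of which is in $\rho$. There is no recanting witness precisely when there are no conflicts, that is, when every $r_j$ equals one.

\subsection{The constrained parameter}

\begin{definition}[Fairness in all compatible models]
\label{def:fair}
The $\rho$-specific effect on a predictor $\psi$ in the model $\m$, and its worst case over the models compatible with $P$, are
\[
\Theta_\m(\psi)=\E_\m\big[\psi(Z^\rho)-\psi(Z^\emptyset)\big]\ ,\qquad \Omega_P(\psi)=\sup_\m|\Theta_\m(\psi)|\ .
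\]
The effect on $\psi$ is identified if $\Theta_\m(\psi)$ is the same for all compatible $\m$. The predictor is fair if $\Omega_{P_0}(\psi)=0$.
\end{definition}

Our target is $\psi_0^*=\argmin\{R_{P_0}(\psi):\Omega_{P_0}(\psi)=0\}$. Here $R_{P_0}$ is either the mean squared error, minimized over $L^2$, or the cross-entropy, minimized over functions with values in $[0,1]$. Without witnesses this is the parameter of \citet{nabi2024fair}. We make one further assumption throughout.
\begin{enumerate}
\item[(A2)] The laws of $Z^\rho$ and $Z^\emptyset$ have densities with respect to $P_{0,Z}$ that are bounded in $L^2$, uniformly over compatible models.
\end{enumerate}
This holds whenever the factors in (A1) are bounded above and away from zero. If $s_y=1$ and there is no witness, it is the condition $\sigma^2(D)<\infty$ needed for \eqref{eq:old}. The difference $D_\m$ of the two densities is the gradient of the constraint in the model $\m$, since $\Theta_\m(\psi)=\ip{\psi}{D_\m}$.

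%######################################
\section{Closed-form solutions for arbitrary path sets}
\label{sec:closed}
%######################################

The gradients $D_\m$ depend on unknown structural equations. Our first task is to describe their affine hull using $P_0$ alone.

Given conditional densities $q=(q_1,\ldots,q_K)$, define a law $Q_q$ for all the copies by proceeding through $j=1,\ldots,K$. List the \emph{distinct} values $u$ among the arguments $U_c$, $c\in\C_j$. For each of them draw one value from $q_j(\cdot\mid u)$, independently, and give it to every copy with that argument. Let $\mathcal E_j=\{(U_c,V_c):c\in\C_j\}$, a set with one element per draw, and put $Q=Q_{p_0}$.

A \emph{score} for $V_j$ is a bounded measurable $g_j(u,v)$ with $\int g_j(u,v)p_{0,j}(v\mid u)\,d\mu_j(v)=0$ for every $u$. For scores $g=(g_1,\ldots,g_K)$ and nonnegative integers $k=(k_1,\ldots,k_K)$, let
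\begin{align}
e_k(g)=\prod_{j=1}^K\ \sum_{T\subseteq\mathcal E_j,\ |T|=k_j}\ \prod_{(u,v)\in T}g_j(u,v)\ .
\label{eq:ek}
\end{align}
This is the coefficient of $\prod_jt_j^{k_j}$ in the likelihood ratio $dQ_q/dQ$ when $q_j=p_{0,j}(1+t_jg_j)$. Let $w^\rho$ be the density of $Z^\rho$ under $Q$ with respect to $P_{0,Z}$, and define
\begin{align}
D_0(z)=w^\rho(z)-\frac{\I(s=0)}{\pi_0(0\mid\pa_\G(s))}\ ,\qquad
D_{k,g}(z)=w^\rho(z)\,\E_Q[e_k(g)\mid Z^\rho=z]\ .
\label{eq:grad}
\end{align}
The orders that matter are those in which no mechanism is differentiated exactly once:
\[
\K=\{k\ne0: k_j\le r_j\text{ and }k_j\ne1\text{ for all }j\}\ ,\qquad
\N=\overline{\mathrm{span}}\{D_{k,g}:k\in\K,\ g\text{ scores}\}\ .
\]

\begin{lemma}[Gradients of an unidentified constraint]
\label{lem:grad}
The functions in \eqref{eq:grad} belong to $L^2$. The effect on $\psi\in L^2$ is identified if and only if $\psi\perp\N$, and it then equals $\ip{\psi}{D_0}$. Equivalently, the closed affine hull of the gradients $D_\m$ is $D_0+\N$.
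\end{lemma}

Let $\Pi$ be the orthogonal projection onto $\N$, and let $\bar D=D_0-\Pi D_0$. By Lemma~\ref{lem:grad}, $\bar D$ also equals $D_\m-\Pi D_\m$ for every compatible model.

\begin{theorem}[Mean squared error risk]
\label{thm:mse}
For every graph $\G$ and path set $\rho$, under (A1) and (A2), the unique fair minimizer of the mean squared error is
\begin{align}
\psi_0^*(z)=\psi_0(z)-(\Pi\psi_0)(z)-\bar\theta\,\frac{\bar D(z)}{\sigma^2(\bar D)}\ ,
\label{eq:mse}
\end{align}
where $\bar\theta=\ip{\psi_0}{\bar D}$ is the identified effect on $\psi_0-\Pi\psi_0$, and $0/0=0$. The increase in risk is
\begin{align}
R_{P_0}(\psi_0^*)-R_{P_0}(\psi_0)=\|\Pi\psi_0\|^2+\frac{\bar\theta^2}{\sigma^2(\bar D)}\ .
\label{eq:price}
\end{align}
If $\rho$ has no recanting witness, then $\Pi=0$ and \eqref{eq:mse} reduces to \eqref{eq:old}.
\end{theorem}

For cross-entropy we use the quadratic equation $ha^2-(1+h)a+y=0$ that appears in \citet{nabi2024statistical} and \citet{nabi2024fair}. For $0<y<1$ and any real $h$, its only root in $(0,1)$ is
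\[
H(y,h)=\frac{2y}{1+h+\{(1+h)^2-4hy\}^{1/2}}\ .
\]
Since $L^2$ is separable, we can choose $D_1,D_2,\ldots$ among the $D_{k,g}$, $k\in\K$, with dense span in $\N$. If $\K$ is empty, set them all to zero.

\begin{theorem}[Cross-entropy risk]
\label{thm:ce}
Let $Y$ be binary with $0<\psi_0<1$. For each $m\ge0$ there are $\lambda_0,\ldots,\lambda_m\in\mathbb R$ such that
\begin{align}
\psi^{(m)}(z)=H\Big(\psi_0(z),\ \sum_{i=0}^m\lambda_iD_i(z)\Big)
\label{eq:ce}
\end{align}
is orthogonal to $D_0,\ldots,D_m$. The fair minimizer $\psi_0^*$ of the cross-entropy exists, is unique, and satisfies
\[
\tfrac12\|\psi^{(m)}-\psi_0^*\|^2\le R_{P_0}(\psi_0^*)-R_{P_0}(\psi^{(m)})\longrightarrow0\ .
\]
If $D_1,\ldots,D_m$ span $\N$, then $\psi_0^*=\psi^{(m)}$. In particular, $m=0$ suffices when there is no witness.
\end{theorem}

In general $\Pi$ is the limit of the least squares projections onto $D_1,\ldots,D_m$. No limit is needed in the following common setting.
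\begin{enumerate}
\item[(A3)] The covariate vector $V_1=X$ is a parent of every other variable, and $V_2,\ldots,V_K$ take finitely many values.
\end{enumerate}
Write arguments as $u=(x,\tilde u)$. Let $T=(T_1,\ldots,T_K)$ range over the finitely many lists in which $T_j$ is a set of pairs $(\tilde u,v)$ with distinct first entries and $k(T)=(|T_1|,\ldots,|T_K|)\in\K$. Define the scores
\[
g_j^T(x,\tilde u',v')=\sum_{(\tilde u,v)\in T_j}\I(\tilde u'=\tilde u)\{\I(v'=v)-P_0(V_j=v\mid x,\tilde u)\}\ ,
\]
and let $B(z)$ be the vector with entries $D_{k(T),g^T}(z)$.

\begin{lemma}[Categorical mediators]
\label{lem:finite}
Under (A3), with $+$ denoting the Moore--Penrose inverse,
\begin{align}
(\Pi h)(Z)=B(Z)^\top\,\E[BB^\top\mid X]^+\,\E[Bh\mid X]\ .
\label{eq:finite}
\end{align}
\end{lemma}

\begin{remark}
\citet{nabi2024fair} also raise the possibility of covariate-conditional constraints. Suppose that $V_1=X$ is a parent of every other variable. The effect given $X$ vanishes in all compatible models if and only if $a(X)\psi$ is fair for every bounded $a$. Multiplying one score $g_j$ with $k_j>0$ by $\I(X\in E)$ multiplies $D_{k,g}$ by that indicator, so $\Pi$ commutes with multiplication by $a(X)$. The mean squared error solution is therefore \eqref{eq:mse}, with $\bar\theta$ and $\sigma^2(\bar D)$ replaced by $\E[\psi_0\bar D\mid X]$ and $\E[\bar D^2\mid X]$.
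\end{remark}

%######################################
\section{Intuition for the two adjustments}
\label{sec:intuition}
%######################################

One can think of the error $\epsilon_j$ as giving each individual a private perturbation of the density $p_{0,j}$. Compatibility with the data forces these perturbations to average to zero, and they are independent across $j$. In the expansion of the effect, every term that is linear in some perturbation therefore averages out. The terms that remain are indexed by $\K$, and they involve moments that the data cannot reveal. The first adjustment in \eqref{eq:mse} removes the dependence on these moments. The second applies \eqref{eq:old} to what is left.

For an example, take the complete graph on $X,S,M,L,Y$, in that order, and let $\rho=\{S\to Y,\ S\to M\to Y\}$. The predictor receives $S=1$, $M(1)$ and $L(0,M(0))$, so $M$ has two copies and $\K$ has one element. If $M$ takes the values $\pm1$, then by \eqref{eq:grad} the space $\N$ consists of the square-integrable products of a function of $X$ with
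\[
\frac{S\,M\,\{p_0(L\mid S=0,M=1,X)-p_0(L\mid S=0,M=-1,X)\}}{\pi_0(1\mid X)\,P_0(M\mid S,X)\,p_0(L\mid S,M,X)}\ .
\]
Now drop $X$, let $S$ and $M$ be independent and uniform, and let $L=\pm1$ have conditional mean $\eta M$ with $0<\eta<1$. Suppose that $\psi_0=\beta S+\gamma ML$. Then
\[
\Theta_\m(\psi_0)=\beta+\gamma\eta\,\{\E_\m[M(1)M(0)]-1\}\ .
\]
If $\beta=\gamma\eta$, an analyst who assumes that $M(1)$ and $M(0)$ are independent and applies \eqref{eq:old} makes no adjustment. The true effect can nevertheless be anywhere in $[-|\beta|,|\beta|]$. In our solution, $\N$ is spanned by $S(ML-\eta)$, $\bar D=4S-2$, and $\bar\theta=\beta$. Hence
\[
\psi_0^*=\frac\beta2+\gamma\{\eta S+(1-S)ML\}\ ,\qquad
R_{P_0}(\psi_0^*)-R_{P_0}(\psi_0)=\frac{\gamma^2(1-\eta^2)}2+\frac{\beta^2}4\ .
\]
Discarding $L$ would also restore identification, but would double the first term.

Here the first adjustment removes an interaction between two conflicting inputs. The next result shows that this reflects a general rule. Call $J\subseteq\{1,\ldots,K\}$ \emph{conflict-free} if no two of its elements, equal or distinct, conflict.

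\begin{theorem}[Graphical criterion]
\label{thm:graph}
Fix $\mu$ and a bounded predictor $\psi$. The effect on $\psi$ is identified at every law satisfying (A1) and (A2) if and only if there are bounded functions $\psi_J$ with
\[
\psi(s_y,v)=\sum_{J\text{ conflict-free}}\psi_J(v_J)\qquad\text{for $\mu$-almost every }v\ .
\]
\end{theorem}

Thus the first term of \eqref{eq:price} vanishes for every law of $Z$ exactly when a bounded $\psi_0$ has this form. At a particular law, other predictors can have identified effects too. In the example, all predictors do when $\eta=0$. This is why the optimal solution needs Lemma~\ref{lem:grad} and cannot be read from the graph.

%######################################
\section{Estimation of the fair predictor}
\label{sec:est}
%######################################

We now work with mean squared error. The example shows that $\Pi$ can jump as the law of $Z$ varies, so substituting estimates into \eqref{eq:mse} may discard useful signal. We instead relax the estimated constraint by the size of its error, a device also used by \citet{woodworth2017}.

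\subsection{Construction of the estimator}

Let $\psi_n$, $\pi_n$ and $p_{n,j}$ estimate $\psi_0$, $\pi_0$ and $p_{0,j}$. Let $\hat P_n$ be the law of $Z$ with factors $\pi_n$ and $p_{n,j}$, which are required to be conditional probabilities and densities. We assume the following, for constants $\Lambda\ge2$ and $\kappa>0$.
\begin{enumerate}
\item[(R1)] The measure $\mu$ is known, and $\pi_0,\pi_n,p_{0,j},p_{n,j}$ take values in $[1/\Lambda,\Lambda]$.
\item[(R2)] $|\psi_n|\le\kappa$.
\end{enumerate}
For a tolerance $t\ge0$ and a slack $\tau_n\ge0$, define
\begin{align}
\psi_n^*=\argmin\Big\{\int(\psi-\psi_n)^2\,d\hat P_n\ :\ |\psi|\le\kappa,\ \ \Omega_{\hat P_n}(\psi)\le t+\kappa\tau_n\Big\}\ .
\label{eq:est}
\end{align}
The feasible set is closed, convex and contains zero, so the minimizer exists and is unique.

\subsection{Rates for risk and constraint satisfaction}

Put $\delta_n=2\Lambda^K\sum_j(r_j+1)\|p_{n,j}-p_{0,j}\|_{L^1(\mu)}$ and $w_n=d\hat P_n/dP_{0,Z}$.

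\begin{theorem}
\label{thm:upper}
Assume (R1) and (R2), and let $\rho$ be arbitrary. On the event $\delta_n\le\tau_n$,
\[
\Omega_{P_0}(\psi_n^*)\le t+2\kappa\tau_n\ ,\qquad
R_{P_0}(\psi_n^*)-R_{P_0}(\phi)\le\big(\|\psi_n-\psi_0\|+2\kappa\|w_n-1\|\big)^2
\]
for every $\phi$ with $|\phi|\le\kappa$ and $\Omega_{P_0}(\phi)\le t$.
\end{theorem}

If $|\psi_0^*|\le\kappa$, we may take $t=0$ and $\phi=\psi_0^*$. The result needs neither sample splitting nor a rank condition on the matrix in \eqref{eq:finite}.

The bound on unfairness is of first order in the nuisance errors. For identified effects, influence-function corrections leave only second-order errors \citep{tchetgen2012}, and one might hope for a similar gain here. The next theorem rules this out. Assume (A3), with $\mu_1$ Lebesgue measure on $[0,1]^d$ and the other $\mu_j$ uniform. Let $\mathcal P$ be the set of laws satisfying (A1) for which $Y\in[0,1]$, the factors lie in $[1/\Lambda,\Lambda]$, and the factors and $\psi_0$ have $\alpha$-H\"older norm at most $\Lambda$ as functions of $x$. Here $\alpha>0$ is arbitrary. Put $\nu_n=n^{-\alpha/(2\alpha+d)}$.

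\begin{theorem}
\label{thm:minimax}
\begin{enumerate}
\item[(a)] Suppose that $\rho$ contains $S\to Y$. For every $\eta>0$ there are a constant $C$ and estimators of the form \eqref{eq:est} such that, for all $P_0\in\mathcal P$, with probability at least $1-\eta$,
\[
\Omega_{P_0}(\psi_n^*)\le C\nu_n\qquad\text{and}\qquad R_{P_0}(\psi_n^*)-R_{P_0}(\psi_0^*)\le C\nu_n^2\ .
\]
\item[(b)] Suppose that $\rho$ has a recanting witness and that each of $V_2,\ldots,V_K$ has at least three values. There is $c>0$ such that, for all large $n$ and every estimator $\hat\psi$,
\[
\sup_{P_0\in\mathcal P}P_0^n\big\{\Omega_{P_0}(\hat\psi)\ge c\nu_n\ \text{ or }\ R_{P_0}(\hat\psi)-R_{P_0}(\psi_0^*)\ge c\big\}\ge\frac1{16}\ .
\]
\end{enumerate}
\end{theorem}

So an estimator can improve on the unfairness rate $\nu_n$ only by accepting a constant excess risk. In particular, the rate $n^{-1/2}$ is out of reach at every finite smoothness. The risk rate $\nu_n^2$ is optimal as well. When $\psi_0$ depends only on $X$ it is already fair, so the excess risk is $\|\hat\psi-\psi_0\|^2$, whose minimax rate is $\nu_n^2$ \citep{stone1982}.

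%######################################
\section{Discussion}
\label{sec:disc}
%######################################

A recanting witness prevents us from learning the effect along $\rho$ on the outcome. It does not prevent us from building a predictor on which that effect is zero, because we choose the predictor. The impermissible paths can therefore be selected on substantive grounds, and \eqref{eq:price} gives the exact cost of the selection.

Our results assume a known graph, positivity and independent errors, so they do not cover unmeasured confounding. The estimator \eqref{eq:est} uses an estimate of the covariate density and a worst case over compatible models. We have established its statistical properties, and have not studied its computation or its empirical performance. Finally, the cost $\|\Pi\psi_0\|^2$ is paid for making no assumptions about the joint law of a variable's counterfactual values. Assumptions such as monotonicity can reduce it, and it would be useful to know by how much.

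\newpage
\appendix
{\Large\bf APPENDIX}

Appendix~\ref{app:notation} collects the main symbols. Appendix~\ref{app:proofs} proves the results in the order in which they were stated.

\section{Glossary of notation}
\label{app:notation}

\begin{center}\small
\begin{tabular}{ll|ll}
\hline
\textbf{Symbol} & \textbf{Meaning} & \textbf{Symbol} & \textbf{Meaning}\\ \hline
$\C_j,\ r_j$ & Copies of $V_j$ and their number & $\Theta_\m$ & Effect in the model $\m$\\
$j^*$ & Input copy of $V_j$ & $\Omega_P$ & Worst-case absolute effect\\
$U_c,\ V_c$ & Argument and value of a copy & $D_0,\ D_{k,g}$ & Gradients in \eqref{eq:grad}\\
$Z^\rho$ & Counterfactual input & $\N,\ \Pi$ & Unidentified directions, projection\\
$Q_q,\ Q$ & Laws with independent draws & $\bar D$ & $D_0-\Pi D_0$\\ \hline
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:grad}}

Every standard Borel space embeds in $[0,1]$, so we may take each $V_j$ to have values in $[0,1]$, extending the densities by the value one. Write $p_j=p_{0,j}$. We introduce a class of laws for which the expansion described in Section~\ref{sec:intuition} is exact, and show that these laws and the compatible models approximate each other.

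\textbf{Step 1: uniform absolute continuity.} Call a random family $(V_c)$ an \emph{array} if, for each $j$ and $c\in\C_j$, the conditional density of $V_c$ given all copies of $V_1,\ldots,V_{j-1}$ is $p_j(\cdot\mid U_c)$. We claim that for every $\eta>0$ there is $C_\eta<\infty$ such that
\begin{align}
\E\,h(V_{c_1},\ldots,V_{c_j})\le\eta+C_\eta\int h\,d\mu
\label{eq:uac}
\end{align}
for every array, all $c_i\in\C_i$, and every measurable $h$ with values in $[0,1]$.

We use induction on $j$, the case $j=0$ being trivial. Put $t_A(u)=\int p_j(v\mid u)\I\{p_j(v\mid u)>A\}\,d\mu_j(v)$. Conditioning on the earlier copies gives
\[
\E\,h\le\E\,t_A(U_{c_j})+A\,\E\int h(V_{c_1},\ldots,V_{c_{j-1}},v)\,d\mu_j(v)\ .
\]
The argument $U_{c_j}$ contains at most one copy of each earlier variable, and $t_A\to0$ pointwise as $A\to\infty$. By the induction hypothesis and dominated convergence, we can fix $A$ so that the first term is at most $\eta/2$ for all arrays. Applying the hypothesis to the second term with $\eta/(2A)$ proves \eqref{eq:uac}.

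By (A1), in a compatible model $f_j(u,\epsilon_j)$ has density $p_j(\cdot\mid u)$ for $\mu$-almost every $u$. Redefine $f_j$ on the exceptional set, adjoining a uniform variable to $\epsilon_j$, so that this holds for every $u$. The copies then form an array. By \eqref{eq:uac}, their arguments avoid null sets, so almost surely no copy has changed. We use such versions throughout.

We record one more consequence. Let $W_n$ and $W$ be vectors of copies of distinct variables, taken from arrays on a common probability space. Let $\epsilon$ be independent of each of them, and let $h$ be bounded and measurable. Then
\begin{align}
W_n\to W\text{ in probability}\quad\Longrightarrow\quad\E|h(W_n,\epsilon)-h(W,\epsilon)|\to0\ .
\label{eq:lusin}
\end{align}
To see this, assume $0\le h\le1$ and fix $\eta$. Choose $h'$ with values in $[0,1]$, continuous in its first argument, and within $\eta/C_\eta$ of $h$ in $L^1(\mu\otimes\mathrm{Law}(\epsilon))$. The conclusion holds for $h'$. By \eqref{eq:uac} applied to $w\mapsto\E|h-h'|(w,\epsilon)$, replacing $h$ by $h'$ costs at most $2\eta$ at $W_n$ and at most $2\eta$ at $W$.

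\textbf{Step 2: mixtures.} Let $\omega_1,\ldots,\omega_K$ be independent random elements. Let $g_j^{\omega_j}\ge-1$ be jointly measurable, uniformly bounded scores with $\E_\omega\,g_j^{\omega_j}(u,v)=0$ for every $u$ and $\mu_j$-almost every $v$. The associated \emph{mixture} $Q'$ first draws $\omega$ and then draws the copies from $Q_q$, where $q_j=p_j(1+g_j^{\omega_j})$. Every mixture is the law of an array, and $Q$ is itself a mixture. Moreover,
\begin{align}
\frac{dQ'}{dQ}=\E_\omega\prod_j\prod_{(u,v)\in\mathcal E_j}\{1+g_j^{\omega_j}(u,v)\}=1+\sum_{k\in\K}\E_\omega\,e_k(g^\omega)\ .
\label{eq:mix}
\end{align}
The last equality holds because $\E_\omega e_k(g^\omega)$ factorizes over $j$, and a factor with $k_j=1$ is zero $Q$-almost surely.

\textbf{Step 3: every mixture is a limit of compatible models.} This step is a purification argument in the spirit of \citet{dww1951}. Partition the argument space of each $V_j$ into finitely many Borel boxes of diameter at most $1/n$. Let $\epsilon_j$ consist of $\omega_j$ and one independent uniform variable for each box. Let $f_j(u,\epsilon_j)$ be the quantile of $q_j(\cdot\mid u)$ at the uniform variable of the box containing $u$. Together with any equation for $S$ that generates $\pi_0$, this is a compatible model.

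Given $\omega$ and the earlier copies, this model generates the copies of $V_j$ just as $Q_q$ does, unless two distinct arguments share a box. Coupling the two laws step by step bounds their total variation distance by
\[
\sum_j\sum_{c,c'\in\C_j}Q'\{0<|U_c-U_{c'}|\le1/n\}\ ,
\]
which tends to zero.

\textbf{Step 4: every compatible model is a limit of mixtures.} Fix a compatible model, and take $\omega_j=\epsilon_j$. Divide $[0,1]$ into $n$ equal intervals, and call those of positive $\mu_j$-measure \emph{cells}. By (A1), each cell $I$ has positive conditional probability $p_j(I\mid u)$. Choose $a_n>0$ so small that each set
\[
G_{j,n}=\{u:p_j(I\mid u)\ge a_n\text{ for all cells }I\}
\]
has $\mu$-measure at least $1-1/n$. If $u\in G_{j,n}$ and $f_j(u,\epsilon_j)$ lies in the cell $I$, put
\[
g_j^{\epsilon_j}(u,v)=\I(v\in I)/p_j(I\mid u)-1\ .
\]
Otherwise put $g_j^{\epsilon_j}(u,v)=0$. These scores satisfy the conditions of Step 2. Realize the resulting mixture $(V_c^n)$ alongside the original copies $(V_c)$, using the same errors and independent auxiliary draws.

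We show by induction on $j$ that $V_c^n\to V_c$ in probability for $c\in\C_j$. The hypothesis gives $U_c^n\to U_c$, and both arguments are independent of $\epsilon_j$. So \eqref{eq:lusin} gives $f_j(U_c^n,\epsilon_j)\to V_c$. By \eqref{eq:uac}, $U_c^n\in G_{j,n}$ with probability tending to one. On that event $|V_c^n-f_j(U_c^n,\epsilon_j)|\le1/n$ almost surely, which completes the induction. Applying \eqref{eq:lusin} to the input copies shows that $\E\,\psi(Z^\rho)$ converges for every bounded $\psi$.

\textbf{Step 5: conclusion.} By Step 3 and Fatou's lemma, the density of $Z^\rho$ under any mixture obeys the $L^2$ bound in (A2). In particular, the functions in \eqref{eq:grad} are in $L^2$. Bounded functions are dense in $L^2$, so the convergence of $\E\,\psi(Z^\rho)$ in Steps 3 and 4 extends to every $\psi\in L^2$. In every compatible model, $Z^\emptyset$ has density $\I(s=0)/\pi_0(0\mid\pa_\G(s))$. Hence the effect on $\psi$ is identified if and only if $\E_{Q'}\psi(Z^\rho)=\E_Q\psi(Z^\rho)$ for all mixtures $Q'$, and its value is then $\ip{\psi}{D_0}$. By \eqref{eq:mix} and Fubini's theorem, this condition reads
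\begin{align}
\sum_{k\in\K}\E_\omega\ip{\psi}{D_{k,g^\omega}}=0\quad\text{for all mixtures}\ .
\label{eq:cond}
\end{align}
It holds if $\psi\perp\N$.

Conversely, assume \eqref{eq:cond} and fix scores $g$. Take $g_j^{\omega_j}=\omega_jg_j$, where the $\omega_j$ are independent mean-zero variables in a small interval $[-t_0,t_0]$. Then
\begin{align}
\sum_{k\in\K}\ip{\psi}{D_{k,g}}\prod_j\E[\omega_j^{k_j}]=0\ .
\label{eq:moments}
\end{align}
As the law of $\omega_j$ varies, the vectors $(1,\E\omega_j^2,\ldots,\E\omega_j^{r_j})$ span $\mathbb R^{r_j}$. Indeed, suppose that a polynomial $F$ without a linear term has mean zero under all these laws. The point mass at zero gives $F(0)=0$. The mean-zero law on $\{-t_0,t\}$ shows that $F(t)/t$ is constant on $(0,t_0]$, and so $F=0$. The tensor products of these vectors therefore span $\bigotimes_j\mathbb R^{r_j}$. It follows that every coefficient in \eqref{eq:moments} vanishes, that is, $\psi\perp\N$.

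We have shown that the differences $D_\m-D_{\m'}$ have orthogonal complement $\N^\perp$, and that $D_\m-D_0$ is orthogonal to $\N^\perp$. This gives the statement about the affine hull. \hfill$\square$

\subsection{Theorem~\ref{thm:mse}}

By Lemma~\ref{lem:grad}, the fair predictors form the orthogonal complement of $\N+\mathrm{span}(D_0)=\N\oplus\mathrm{span}(\bar D)$. Since $R_{P_0}(\psi)-R_{P_0}(\psi_0)=\|\psi-\psi_0\|^2$, the minimizer is obtained by subtracting from $\psi_0$ its projections onto these two orthogonal spaces. This gives \eqref{eq:mse} and \eqref{eq:price}. The predictor $\psi_0-\Pi\psi_0$ is orthogonal to $\N$, so the effect on it is $\ip{\psi_0-\Pi\psi_0}{D_0}=\ip{\psi_0}{\bar D}$. If there is no witness, every $r_j$ equals one and $\K$ is empty. \hfill$\square$

\subsection{Theorem~\ref{thm:ce}}

We impose finitely many constraints at a time, as in entropy-type moment problems \citep{borwein1991}. Let $\ell(a,y)=-y\log a-(1-y)\log(1-a)$, whose second derivative in $a$ is at least one. The function $a\mapsto\ell(a,y)+ha$ is stationary at $H=H(y,h)$. Hence, for $a\in[0,1]$,
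\begin{align}
\ell(a,y)+ha\ge\ell(H,y)+hH+\tfrac12(a-H)^2\ .
\label{eq:convex}
\end{align}
For $h\in\mathrm{span}(D_0,\ldots,D_m)$, let $\Gamma(h)=\E\min_a\{\ell(a,\psi_0(Z))+h(Z)a\}$. The minimum is differentiable in $h(Z)$, with derivative $H(\psi_0(Z),h(Z))\in(0,1)$. So $\Gamma$ is continuous and can be differentiated under the expectation. Constants are fair, so $\E h=0$ by Lemma~\ref{lem:grad}. Choosing $a=\frac12-\frac14\mathrm{sign}(h)$ then gives $\Gamma(h)\le\log4-\frac14\E|h|$. Thus $\Gamma$ attains its maximum on this finite-dimensional space. At a maximizer $h$, the first-order conditions say that $\psi^{(m)}=H(\psi_0,h)$ is orthogonal to $D_0,\ldots,D_m$.

If $\phi$ has values in $[0,1]$ and is orthogonal to $D_0,\ldots,D_m$, integrating \eqref{eq:convex} gives
\begin{align}
R_{P_0}(\phi)-R_{P_0}(\psi^{(m)})\ge\tfrac12\|\phi-\psi^{(m)}\|^2\ .
\label{eq:pyth}
\end{align}
Take $\phi=\frac12$, and then $\phi=\psi^{(m')}$ with $m'>m$. We find that $R_{P_0}(\psi^{(m)})$ increases to a limit at most $\log2$, and that $\psi^{(m)}$ is Cauchy in $L^2$. Its limit $\psi_0^*$ is orthogonal to every $D_i$, so it is fair. Fatou's lemma along an almost surely convergent subsequence, together with \eqref{eq:pyth}, gives
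\[
R_{P_0}(\psi_0^*)\le\lim_mR_{P_0}(\psi^{(m)})\le R_{P_0}(\phi)\quad\text{for every fair }\phi\ .
\]
So $\psi_0^*$ is a minimizer and the risks converge. Applying \eqref{eq:pyth} to any minimizer gives uniqueness and the stated bound. If $D_1,\ldots,D_m$ span $\N$, then $\psi^{(m)}$ is fair and hence is the minimizer. \hfill$\square$

\subsection{Lemma~\ref{lem:finite}}

For $j\ge2$, every score satisfies
\[
g_j(x,\tilde u,v')=\sum_vg_j(x,\tilde u,v)\{\I(v'=v)-P_0(V_j=v\mid x,\tilde u)\}\ .
\]
For $k\in\K$, substitution in \eqref{eq:ek} gives $e_k(g)=\sum_{T:k(T)=k}a_T(X)e_k(g^T)$ with bounded $a_T$. As $X$ is a coordinate of $Z^\rho$, it follows that $D_{k,g}=a(X)^\top B$ for a bounded $a$. Conversely, multiplying one summand of one $g_j^T$ by a bounded function of $x$ multiplies $D_{k(T),g^T}$ by that function. So $\N$ is the closure of $\{a(X)^\top B:a\text{ bounded}\}$.

The right side $\tilde h$ of \eqref{eq:finite} is the conditional least squares fit of $h$ on $B$. It has the form $a(X)^\top B$ and satisfies $\E[\tilde h^2\mid X]\le\E[h^2\mid X]$. Restricting to $\{|a(X)|\le n\}$ and letting $n\to\infty$ shows that $\tilde h\in\N$. Finally, $\E[B(h-\tilde h)\mid X]=0$, so $h-\tilde h\perp\N$. \hfill$\square$

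\subsection{Theorem~\ref{thm:graph}}

If $J$ is conflict-free, its input copies and their ancestors include at most one copy of each variable. Their joint density is then a product of factors $p_{0,j}$ in every compatible model. This proves sufficiency. For necessity, assume that the effect on $\psi$ is identified at every law.

\textbf{Step 1: affinity.} We claim that $\Phi(q)=\E_{Q_q}\psi(Z^\rho)$ is affine in each $q_j$ over bounded conditional densities. First let all densities be bounded away from zero, and move the $j$th along the segment from $q_j$ to $q_j'$. At a point $p$ of the segment, the second derivative of $\Phi$ is $2\E_{Q_p}[\psi(Z^\rho)e_k(g)]$, where $k_j=2$, the other $k_i$ are zero, and $g_j=(q_j'-q_j)/p_j$. This vanishes trivially if $r_j=1$. Otherwise it vanishes by Lemma~\ref{lem:grad}, applied to the law with factors $p$ and propensity score $1/2$. For general bounded densities, replace each $q_i$ by $(1-t)q_i+t$. This changes $Q_q$ by at most $t\sum_ir_i$ in total variation, and we let $t\to0$.

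\textbf{Step 2: reduction to Boolean equations.} Choose sets $A_i$ with $0<\mu_i(A_i)<1$. Put $\mu_i^1=\mu_i(\cdot\mid A_i)$ and $\mu_i^0=\mu_i(\cdot\mid A_i^c)$, and define
\[
F(y)=\int\psi(s_y,v)\prod_id\mu_i^{y_i}(v_i)\ ,\qquad y\in\{0,1\}^K\ .
\]
Let $\Delta_i$ denote the difference in coordinate $i$. We will show that, for all choices of the sets, $\Delta_bF\equiv0$ if $b$ conflicts with itself, and $\Delta_a\Delta_bF\equiv0$ if $a\ne b$ conflict.

This is enough. The density of $\mu_i^1-\mu_i^0$ is proportional to $\I_{A_i}-\mu_i(A_i)$, and such functions span a dense subspace of the mean-zero functions. Hence $\psi(s_y,\cdot)$ is orthogonal in $L^2(\mu)$ to all products $\prod_ih_i(v_i)$ in which $h_a$ and $h_b$ have mean zero. In its orthogonal decomposition $\sum_J\psi_J$ \citep{hoeffding1948}, every term with $J\supseteq\{a,b\}$ then vanishes, and the other terms are bounded. Since any $A_i$ can be exchanged with its complement, it suffices to evaluate the differences at $y=\mathbf 1$.

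Call $\I(V_c\in A_i)$ the \emph{bit} of a copy $c$ of $V_i$, and let $S$ be its own bit. Given a Boolean equation for each $V_i$ in terms of the bits of its parents, let $q_i(\cdot\mid u)$ be the density of $\mu_i^0$ or $\mu_i^1$ according to the output. The bits of all copies are then deterministic, and $\Phi(q)=F(y)$, where $y$ lists the bits of the input copies.

\textbf{Step 3: a family of Boolean systems.} Fix distinct copies $c_0,c_1$ of $V_j$. Also fix one or two \emph{terminal} variables with index above $j$, neither an ancestor of the other. Some path from $S$ to $V_j$ belongs to the path set of exactly one of $c_0,c_1$. Choose the equations as follows.
\begin{itemize}
\item Each intermediate variable on that path repeats or negates the bit of its predecessor, with the choice made so that its input copy has bit $1$. All other variables with index below $j$ are constant $1$.
\item The predecessor of $V_j$ on the path now supplies different bits to $c_0$ and $c_1$. Let $V_j$ output $\xi_0$ on the first of these bits and $\xi_1$ on the second, where $\xi_0,\xi_1\in\{0,1\}$.
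\item For $i>j$, if $V_i$ is a proper ancestor of a terminal variable, it outputs the product of the bits of its parents with index at least $j$. If $V_i$ is terminal, it outputs that product times a parameter $\theta_i\in\{0,1\}$. Otherwise it is constant $1$.
\end{itemize}
For any copy, the product in the last item equals the product of the bits of the copies of $V_j$ among its ancestors. The parameter $\theta_i$ affects no input bit other than $y_i$. If $\xi_0=\xi_1=1$, all nonterminal input bits equal $1$. The four densities for $V_j$ satisfy $q_j^{00}+q_j^{11}=q_j^{01}+q_j^{10}$, so Step 1 gives
\begin{align}
\sum_{\xi_0,\xi_1}(-1)^{\xi_0+\xi_1}F\{y(\xi_0,\xi_1,\theta)\}=0\quad\text{for every }\theta\ .
\label{eq:bool}
\end{align}

\textbf{Step 4: three cases.}

(i) \emph{The index $b$ conflicts with itself.} Choose $c_0,c_1$ among the ancestors of $b^*$, and let $V_b$ be terminal. Then $y_b=\theta_b\xi_0\xi_1$. The difference of $F(y)$ in $\theta_b$ is $\xi_0\xi_1\Delta_bF(\mathbf 1)$, so \eqref{eq:bool} gives $\Delta_bF(\mathbf 1)=0$.

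(ii) \emph{The indices $a<b$ conflict, and $V_a$ is not an ancestor of $V_b$.} Choose $c_1$ and $c_0$ from which $a^*$ and $b^*$ respectively descend. Necessarily $j<a$. Let $V_a$ and $V_b$ be terminal. The mixed difference of $F(y)$ in $\theta_a$ and $\theta_b$ is $\xi_0\xi_1\Delta_a\Delta_bF(\mathbf 1)$, so \eqref{eq:bool} gives $\Delta_a\Delta_bF(\mathbf 1)=0$.

(iii) \emph{The variable $V_a$ is a proper ancestor of $V_b$, but $a^*$ is not an ancestor of $b^*$.} We prove $\Delta_a\Delta_bF\equiv0$ by downward induction on $a$, with $b$ fixed. By (i), we may assume that $b^*$ descends from exactly one copy $c_0$ of $V_a$. Take $j=a$ and $c_1=a^*$, and let $V_b$ be terminal. Then $y_a=\xi_1$ and $y_b=\theta_b\xi_0$. Taking the difference of \eqref{eq:bool} in $\theta_b$ gives $\Delta_bF(\mathbf 1)=\Delta_bF(y')$, where $y'$ is the input at $\xi_0=1$, $\xi_1=0$, $\theta_b=1$.

We have $y'_a=0$. If $y'_i=0$ for another $i$, then $a<i<b$, the variable $V_i$ is an ancestor of $V_b$, and $i^*$ descends from a copy of $V_a$ other than $c_0$. Thus $i^*$ is not an ancestor of $b^*$. By the induction hypothesis, $\Delta_bF$ does not depend on coordinate $i$. Resetting all such coordinates to $1$ gives $\Delta_a\Delta_bF(\mathbf 1)=0$.

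The only remaining conflict has $a<b$ with $a^*$ an ancestor of $b^*$. In that case $b$ conflicts with itself, and (i) applies. \hfill$\square$

\subsection{Theorem~\ref{thm:upper}}

\textbf{Stability of the constraint.} Let $\m$ be compatible with $P_0$. Build a model $\m'$ as follows, adjoining independent uniform variables to each error. Compute $v=f_j(u,\epsilon_j)$, and keep it with probability $\min\{1,p_{n,j}(v\mid u)/p_{0,j}(v\mid u)\}$. Otherwise draw from the density proportional to $(p_{n,j}-p_{0,j})_+(\cdot\mid u)$. Generate $S$ from $\pi_n$. Then $\m'$ is compatible with $\hat P_n$, and at the argument $u$ the two equations disagree with probability $\frac12\int|p_{n,j}-p_{0,j}|(v\mid u)\,d\mu_j(v)$.

By (R1) and successive conditioning, each $U_c$ in $\m$ has density at most $2\Lambda^K$ with respect to $\mu$. It is also independent of the enlarged $j$th error. A union bound over the first copy at which the models disagree shows that their values of $Z^\rho$ differ with probability at most $\Lambda^K\sum_jr_j\|p_{n,j}-p_{0,j}\|_{L^1(\mu)}$. The same bound, with $r_j$ replaced by one, holds for $Z^\emptyset$. The construction is symmetric in $P_0$ and $\hat P_n$, so
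\begin{align}
|\Omega_{\hat P_n}(\psi)-\Omega_{P_0}(\psi)|\le\kappa\delta_n\qquad\text{whenever }|\psi|\le\kappa\ .
\label{eq:stab}
\end{align}
This proves the first claim.

\textbf{Risk.} By \eqref{eq:stab}, $\phi$ is feasible in \eqref{eq:est}. With $h=\psi_n^*-\phi$, optimality over a convex set gives $\ip{w_n(\psi_n^*-\psi_n)}{h}\le0$. Let
\[
e=\psi_n^*-\psi_0-w_n(\psi_n^*-\psi_n)=\psi_n-\psi_0+(1-w_n)(\psi_n^*-\psi_n)\ .
\]
Then
\[
R_{P_0}(\psi_n^*)-R_{P_0}(\phi)=2\ip{\psi_n^*-\psi_0}{h}-\|h\|^2\le2\ip{e}{h}-\|h\|^2\le\|e\|^2\ .
\]
The second claim follows because $|\psi_n^*-\psi_n|\le2\kappa$. \hfill$\square$

\subsection{Theorem~\ref{thm:minimax}}

Constants may depend on $\G$, $\rho$, $\alpha$, $d$, $\Lambda$ and the numbers of levels.

\textbf{Part (a).} We first bound $\psi_0^*$ uniformly over $\mathcal P$. The functions $\psi_0$ and $D_0$ are uniformly bounded. By Lemma~\ref{lem:finite}, the map $h\mapsto h-\Pi h$ does not increase $\E[h^2\mid X]$. Each value of the discrete variables has conditional probability bounded away from zero given $X$. Hence $\psi_0-\Pi\psi_0$ and $\bar D$ are uniformly bounded. The effect on the predictor $\psi=S$ equals one in every model, so $\ip{S}{\bar D}=1$ and $\|\bar D\|\ge1$. By \eqref{eq:mse}, $|\psi_0^*|\le\kappa$ for a constant $\kappa\ge1$.

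The nuisance parameters consist of one $\alpha$-H\"older density on $[0,1]^d$ and finitely many $\alpha$-H\"older regression functions. The regressions have bounded responses and design densities bounded above and below. Each nuisance parameter can therefore be estimated with $L^2$ error $O_P(\nu_n)$, uniformly over the class \citep{stone1982, tsybakov2009}. Projecting the estimates in $L^2(\mu)$ onto the closed convex sets given by normalization, (R1) and (R2) does not increase these errors. Thus $\delta_n$, $\|\psi_n-\psi_0\|$ and $\|w_n-1\|$ are all at most $C'\nu_n$ with probability at least $1-\eta$, for some $C'$ depending on $\eta$. Apply Theorem~\ref{thm:upper} with $t=0$, $\tau_n=C'\nu_n$ and $\phi=\psi_0^*$.

\textbf{Part (b): a family of laws.} We use Assouad's method \citep{tsybakov2009}. If every parent of an input copy were an input copy, all $r_j$ would equal one. So some input copy $b^*$ has a parent $c_0\in\C_i$ with $c_0\ne i^*$, where $2\le i<b$. Let $h(v_i)$ have mean zero and variance one under $\mu_i$. Let $\beta_0(v_b),\beta_1(v_b)$ be orthonormal with mean zero under $\mu_b$. They exist because $V_b$ has at least three values.

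Put $m=\lceil n^{1/(2\alpha+d)}\rceil$ and $\zeta=m^{-\alpha}\asymp\nu_n$, and divide $[0,1]^d$ into $m^d$ equal cubes. On cube $l$ place a rescaled version $\varphi_l$ of a fixed smooth bump. The bump has values in $[0,1]$, has support in the interior of the cube, and equals one on a \emph{plateau} covering at least half of the cube. For $\xi\in\{-1,1\}^{m^d}$ let $\chi=\zeta\sum_l\xi_l\varphi_l$.

Under $P_\xi$, every factor of the law of $Z$ is uniform except that of $V_b$. That factor and the mean of the Bernoulli outcome are
\[
p_b(v_b\mid u)=1+a\,h(v_i)\{\beta_0(v_b)+\chi(x)\beta_1(v_b)\}\ ,\qquad\psi_0=\tfrac12+a\,h(v_i)\beta_1(v_b)\ .
\]
For a small enough constant $a>0$, all $P_\xi$ lie in $\mathcal P$. If $\xi$ and $\xi'$ differ in one coordinate, the Kullback--Leibler divergence between $P_\xi^n$ and $P_{\xi'}^n$ is at most $Cna^2\zeta^2m^{-d}\le Ca^2$. By Pinsker's inequality, we can fix $a$ so that their total variation distance is at most $1/2$.

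\textbf{The fair optimum is close to $\psi_0$.} Let $\phi=\frac12+a\,h(v_i)\{\beta_1(v_b)-\chi(x)\beta_0(v_b)\}$. The expression in braces has mean zero under $p_b(\cdot\mid u)$ for every argument $u$ with covariate value $x$. Conditioning on the earlier copies gives $\E_\m\phi(Z^\rho)=\E_\m\phi(Z^\emptyset)=\frac12$ in every compatible model. So $\phi$ is fair. Since $\|\phi-\psi_0\|^2\le C\zeta^2$, every $\psi$ satisfies
\begin{align}
\|\psi-\psi_0\|^2\le R_{P_\xi}(\psi)-R_{P_\xi}(\psi_0^*)+C\zeta^2\ .
\label{eq:close}
\end{align}

\textbf{A lower bound on unfairness.} Consider two mechanisms for $V_2,\ldots,V_{b-1}$. In the first, each variable uses one uniform draw for all arguments. In the second, it uses an independent uniform draw for each value of its parents other than $X$. In both, $V_b$ is generated from $p_b$ and the later variables ignore their arguments.

Given $X=x$, the mean of $\psi(Z^\rho)$ under the first mechanism minus its mean under the second has the form $F_\psi(x)+\chi(x)G_\psi(x)$. Here $F_\psi(x)$ and $G_\psi(x)$ are linear combinations of the finitely many values of $\psi$ at $x$, with coefficients that do not depend on $x$, $\xi$ or $n$. Since $X$ is a parent of every other variable, a compatible model may use the first mechanism on any measurable set of covariate values and the second elsewhere. Comparing the models given by the set $\{F_\psi+\chi G_\psi>0\}$ and by its complement yields
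\begin{align}
2\,\Omega_{P_\xi}(\psi)\ge\int|F_\psi(x)+\chi(x)G_\psi(x)|\,dx\ .
\label{eq:omega}
\end{align}

The mean of $h(V_{i^*})h(V_{c_0})$ is one under the first mechanism and $\Pr(U_{i^*}=U_{c_0})$ under the second. Thus $G_{\psi_0}$ is the constant $\gamma=a^2\Pr(U_{i^*}\ne U_{c_0})$, with the probability taken under the second mechanism.

We have $\gamma>0$, because under that mechanism distinct copies have different arguments with positive probability. This follows by induction along the ordering. Two distinct copies either receive different values of $S$, or have distinct parent copies of some variable. In the latter case those parent copies have different arguments with positive probability, and hence also different values with positive probability.

Now $\int(G_\psi-\gamma)^2dx\le C\|\psi-\psi_0\|^2$. By \eqref{eq:close} and Markov's inequality, there is a constant $c'>0$ such that, for all large $n$,
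\begin{align}
R_{P_\xi}(\psi)-R_{P_\xi}(\psi_0^*)<c'\quad\Longrightarrow\quad\mu_1\{x:G_\psi(x)<\gamma/2\}\le1/32\ .
\label{eq:bad}
\end{align}

\textbf{Reduction to testing.} Given an estimator $\hat\psi$, set $\hat\xi(x)=1$ if $F_{\hat\psi}(x)<0$, and $\hat\xi(x)=-1$ otherwise. Let $W$ be the volume of the set of plateau points at which $\hat\xi(x)$ differs from the sign of $\chi(x)$. With $\xi$ uniformly distributed, the total variation bound shows that each plateau point is misclassified with probability at least $1/4$. Hence $\E W\ge1/8$. As $W\le1$, some $\xi$ has $P_\xi^n(W\ge1/16)\ge1/16$.

On the event $W\ge1/16$, suppose that the excess risk is below $c'$. By \eqref{eq:bad}, the misclassified plateau points with $G_{\hat\psi}\ge\gamma/2$ have volume at least $1/32$. At these points $F_{\hat\psi}$ and $\chi G_{\hat\psi}$ do not have opposite signs, so the integrand in \eqref{eq:omega} is at least $\zeta\gamma/2$. Therefore $\Omega_{P_\xi}(\hat\psi)\ge\zeta\gamma/128$. Since $\zeta\asymp\nu_n$, this proves (b). \hfill$\square$

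\end{document}
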